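# Necessary and sufficient conditions for the joint central limit theorem for Silverman's smoothed principal components, and Gaussian approximation for rough data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Silverman's method smooths functional principal components by placing a roughness penalty in the norm. Its known central limit theorems require a finite fourth moment and give only sufficient rates for the smoothing parameter. We consider finitely many simple eigenvalues, an arbitrary self-adjoint nonnegative penalty on a Hilbert space, and a deterministic smoothing parameter tending to zero. We show that the estimated eigenvalues and eigenvectors jointly have a centered root-$n$ limit if and only if a mixed moment is finite and an explicit bias is $o(n^{-1/2})$. This holds in every norm of the scale generated by the penalty in which the data have a second moment. Given the moment condition, the bias condition is also necessary and sufficient for data-driven parameters that tend to zero. For data that are too rough for such a norm, we obtain Gaussian approximations for linear functionals and for the squared error, under moment equivalence, nondegeneracy and growth conditions. In a model with polynomial spectra, these apply at the level of smoothing that attains the minimax rate.

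*Keywords:* Functional PCA, Smoothing, Hilbert scale, Central limit theorem, Perturbation theory

*2020 MSC:* 62H25, 62R10, 60F05

## 1. Introduction

Functional principal component analysis (FPCA) summarizes a sample of curves through the leading eigenvectors of its covariance operator. Dauxois et al. [3] proved the asymptotic normality of the sample eigenvalues and eigenvectors when the observation $X$ satisfies $E\|X\|^4<\infty$. Stochastic expansions are given in [5], relative perturbation bounds in [8], and limits for heavy-tailed data in [11]. Koltchinskii and Lounici [12] and Jirak and Wahl [9] approximate the distribution of the squared error of unsmoothed spectral projectors. Holzmann and Wilk [6] transfer weak convergence in the supremum norm from covariance kernels to their eigenfunctions.

Sample eigenvectors inherit the roughness of the data, so they are usually regularized. Rice and Silverman [19] penalize the variance, Silverman [20] penalizes the norm, and Huang et al. [7] penalize a rank one approximation. Ocaña et al. [16] identify Silverman's method with ordinary FPCA of half-smoothed data.

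Two papers are closest to ours. Qi and Zhao [17] treat the second derivative penalty, assuming a fourth moment and eigenfunctions of finite roughness. They bound the bias and prove a functional central limit theorem in the smoothing parameter $\alpha$. They obtain asymptotic normality for the eigenvalues when $\alpha=o_p(n^{-1/2})$, and for the eigenfunctions when $\alpha=o_p(n^{-1})$. Lakraj and Ruymgaart [13] formulate the method in an abstract Hilbert space. Their main theorem asserts both limits under $E\|X\|^4<\infty$ and $\alpha=o(n^{-1})$.

In this paper we replace these sufficient conditions by exact ones. Let $R$ be the penalty operator, let the first $K$ eigenvalues be simple with eigenvectors $e_k$, and let $\alpha_n\to0$ be deterministic. Assuming only $E\|X\|^2<\infty$, Theorem 1 shows that the joint conclusion of [13] holds if and only if, for all $k\le K$,

$$E\{\langle X,e_k\rangle^2\|X\|^2\}<\infty\quad\text{and}\quad \sqrt n\,\|e_k-(I+\alpha_nR)^{-1}e_k\|\to0 .$$

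The same criterion holds in each stronger norm generated by $R$ in which $X$ has a second moment. Under the moment condition, it extends to data-driven $\alpha_n$.

The criterion corrects the rate $o(n^{-1})$ in both directions. For eigenvectors in the domain of $R$, and not all in its kernel, the exact rate is $o(n^{-1/2})$. For Silverman's penalty on an interval, and smooth eigenfunctions with nonzero curvature at the boundary, it is $o(n^{-4/5})$. If $R$ is unbounded and nothing is assumed about the eigenvectors, then no positive sequence $\alpha_n$ suffices, so the theorem of [13] needs an additional hypothesis.

Smoothing matters most when the curves are too rough for the norm of interest, as when derivatives of eigenfunctions are estimated from Brownian paths. The limit theorems above do not cover this case. For mean functions, Berger and Holzmann [1] show that rough paths force rates slower than root-$n$. Under a moment equivalence and a nondegeneracy condition, Theorem 2 linearizes every linear image of Silverman's estimator without any smoothness of the data. Subject to growth conditions, this gives Gaussian approximations for functionals and for squared norms. Theorem 3 shows, in a model with polynomial spectra, that the estimator attains the minimax rate, and gives conditions under which the approximation holds at that rate. Throughout, the observations are independent and fully observed, and the number of components is fixed.

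Section 2 contains the notation and assumptions, and Section 3 defines the estimators. The results are stated in Section 4 and proved in Section 5.

## 2. Theoretical framework

Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space, and write $(f\otimes g)x=\langle x,g\rangle f$. Let $R$ be a nonnegative self-adjoint operator in $\mathbb H$. It may be unbounded and may have a kernel. The setting of [13] is the case in which $R$ has a bounded inverse. For $s\ge0$, put

$$\mathbb H_s=\operatorname{Dom}(R^{s/2}),\qquad \|f\|_s=\|(I+R)^{s/2}f\| .$$

Thus $\mathbb H_0=\mathbb H$, the space $\mathbb H_1$ consists of the elements of finite roughness, and $\mathbb H_2$ is the domain of $R$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and $\|\cdot\|_{0\to s}$ is the operator norm from $\mathbb H$ to $\mathbb H_s$. Convergence in distribution is written $\rightsquigarrow$. Positive constants $c,C$ may change from line to line.

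Let $X_1,\dots,X_n$ be independent copies of a random element $X$ with $E\|X\|^2<\infty$. Our estimators are translation invariant, so we take $EX=0$. Put

$$\Sigma=E(X\otimes X),\qquad \hat\Sigma=\frac1n\sum_{i=1}^nX_i\otimes X_i-\bar X\otimes\bar X,\qquad \Delta=\hat\Sigma-\Sigma .$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_k$. Put $\xi_k=\langle X,e_k\rangle$ and $\zeta_k=\Delta e_k$. The $k$th gap is $\delta_k=\min(\lambda_{k-1}-\lambda_k,\lambda_k-\lambda_{k+1})$, where $\lambda_0=\infty$. When $\delta_k>0$, the reduced resolvent $Q_k$ vanishes at $e_k$ and equals $(\lambda_k-\Sigma)^{-1}$ on $e_k^\perp$.

Each result specifies which of the following assumptions it uses.

**Assumption 1.** $\lambda_1>\dots>\lambda_K>\lambda_{K+1}$.

**Assumption 2.** For the given $s\ge0$, $X\in\mathbb H_s$ almost surely and $E\|X\|_s^2<\infty$.

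**Assumption 3.** For the given $k$, $\Pr(\xi_k=0)=0$. Moreover, there is $\kappa<\infty$ such that $E\langle X,f\rangle^8\le\kappa^8\langle\Sigma f,f\rangle^4$ for all $f\in\mathbb H$.

**Remark 1.** Assumption 2 is no restriction when $s=0$. Assumption 3 involves no smoothness, and it holds for every Gaussian $X$ with $\lambda_k>0$. It implies

$$E\langle X,f\rangle^4\le\kappa^4\langle\Sigma f,f\rangle^2,\qquad f\in\mathbb H. \tag{2.1}$$

## 3. Silverman's method in a Hilbert scale

Silverman's components successively maximize

$$\frac{\langle\hat\Sigma f,f\rangle}{\|f\|^2+\alpha\|R^{1/2}f\|^2},$$

subject to orthonormality in the inner product defined by the denominator. Put

$$T_\alpha=(I+\alpha R)^{-1/2},\quad M_\alpha=T_\alpha^2,\quad A_\alpha=I-T_\alpha,\quad B_\alpha=I-M_\alpha=2A_\alpha-A_\alpha^2 .$$

These operators are contractions on every $\mathbb H_s$, and $\|A_\alpha f\|_s\le\|B_\alpha f\|_s\le2\|A_\alpha f\|_s$. As $\alpha\to0$, the operators $A_\alpha$, $B_\alpha$ and $B_\alpha^{1/2}$ tend strongly to zero on $\mathbb H_s$.

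Let $\hat\lambda_{\alpha,k}$ be the $k$th eigenvalue of $\hat\Sigma_\alpha=T_\alpha\hat\Sigma T_\alpha$. Let $\hat e_{\alpha,k}$ be a corresponding unit eigenvector with $\langle\hat e_{\alpha,k},e_k\rangle\ge0$. As in [13, 16], the substitution $f=T_\alpha g$ shows that Silverman's $k$th component is

$$\hat\gamma_{\alpha,k}=T_\alpha\hat e_{\alpha,k},\qquad\text{and}\qquad M_\alpha\hat\Sigma\hat\gamma_{\alpha,k}=\hat\lambda_{\alpha,k}\hat\gamma_{\alpha,k}. \tag{3.1}$$

Define $\lambda_{\alpha,k}$, $e_{\alpha,k}$, $\gamma_{\alpha,k}$ and the reduced resolvent $Q_{\alpha,k}$ in the same way from $\Sigma_\alpha=T_\alpha\Sigma T_\alpha$. When $\alpha>0$ and the eigenvalues are positive, (3.1) shows that $\hat\gamma_{\alpha,k}$ and $\gamma_{\alpha,k}$ lie in $\mathbb H_2$, however rough $X$ is.

The effect of smoothing will be measured by

$$a_k(\alpha)=\langle B_\alpha e_k,e_k\rangle,\qquad b_{k,s}(\alpha)=\|B_\alpha e_k\|_s .$$

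The spectral theorem gives

$$b_{k,0}(\alpha)^2\le a_k(\alpha)\le b_{k,s}(\alpha),\qquad a_k(\alpha)\ge\alpha\,a_k(1)\quad\text{for }\alpha\le1. \tag{3.2}$$

Also, $a_k(1)=0$ if and only if $e_k\in\ker R$.

## 4. Asymptotic theory

### *4.1. Expansions of the smoothed eigenvalues and eigenvectors*

We use a residual form of the classical perturbation expansion; see [10] for background. The perturbation need only be small, with no rate. The size of the error is set by its action on a single vector.

**Lemma 1.** *Let $\Sigma$ be compact and nonnegative, with $\|\Sigma\|_{0\to s}<\infty$. Let $\lambda>0$ be a simple eigenvalue with unit eigenvector $e$ and reduced resolvent $Q$. Let $N:\mathbb H\to\mathbb H_s$ be bounded, and suppose that $Nu=\nu u$ with $0\ne u\in\mathbb H_s$. Put*

$$\varepsilon=\|N-\Sigma\|_{0\to s}+|\nu-\lambda|,\qquad r=Ne-\lambda e .$$

*If $\varepsilon\le c$, then $\langle u,e\rangle\ne0$, and $h=u/\langle u,e\rangle-e$ satisfies*

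$$\|h-Qr\|_s+|\nu-\lambda-\langle r,e\rangle|\le C\varepsilon\|r\|_s, \tag{4.1}$$

$$r=(\nu-\lambda)e+(\nu-N)h. \tag{4.2}$$

*The constants depend only on upper bounds for $\|\Sigma\|_{0\to s}$, $\|Q\|$ and $1/\lambda$.*

This yields expansions that need no rate condition on the smoothing parameter.

**Proposition 1.** *Let Assumptions 1–2 hold, let $k\le K$, and let $\alpha=\alpha_n=o_p(1)$ depend on the data in any way.*

*(a) If $E\xi_k^4<\infty$, then*

$$\hat\lambda_{\alpha,k}-\lambda_k=\langle\zeta_k,e_k\rangle-\lambda_ka_k(\alpha)+o_p\{n^{-1/2}+a_k(\alpha)\}. \tag{4.3}$$

*(b) If $E(\xi_k^2\|X\|_s^2)<\infty$, then, in $\mathbb H_s$,*

$$\hat e_{\alpha,k}-e_k=Q_k\zeta_k-Q_k(\lambda_k+\Sigma)A_\alpha e_k+o_p\{n^{-1/2}+b_{k,s}(\alpha)\}, \tag{4.4}$$

$$\hat\gamma_{\alpha,k}-e_k=Q_k\zeta_k-\lambda_kQ_kB_\alpha e_k-\tfrac12a_k(\alpha)e_k+o_p\{n^{-1/2}+b_{k,s}(\alpha)\}. \tag{4.5}$$

### *4.2. Joint asymptotic distributions*

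Consider the two conditions

$$E(\xi_k^2\|X\|_s^2)<\infty,\qquad 1\le k\le K, \tag{4.6}$$

$$\sqrt n\,b_{k,s}(\alpha_n)\to0\ \text{ in probability},\qquad 1\le k\le K. \tag{4.7}$$

Under (4.6), let $(Z_1,\dots,Z_K)$ be centered Gaussian in $\mathbb H_s^K$, with the covariance of $(\xi_1X,\dots,\xi_KX)$. If $E\|X\|^4<\infty$, we may take $Z_k=\mathbb Ge_k$, where $\mathbb G$ is the weak limit of $\sqrt n\Delta$ used in [3, 13].

Our main result is the following.

**Theorem 1.** *Let Assumptions 1–2 hold. Let $\hat u$ stand either for $\hat e$ or for $\hat\gamma$, and put*

$$W_n=\big\{\sqrt n\,(\hat\lambda_{\alpha_n,k}-\lambda_k,\ \hat u_{\alpha_n,k}-e_k):1\le k\le K\big\}\in(\mathbb R\times\mathbb H_s)^K .$$

*(a) Let $\alpha_n\to0$ be deterministic. Then $W_n$ converges in distribution to a limit with mean zero if and only if (4.6) and (4.7) hold.*

*(b) Let (4.6) hold, and let $\alpha_n=o_p(1)$ depend on the data in any way. Then $W_n$ converges in distribution to a limit with mean zero if and only if (4.7) holds.*

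*In both cases the limit is $\{(\langle Z_k,e_k\rangle,Q_kZ_k):1\le k\le K\}$.*

*(c) Let $k\le K$, $E\xi_k^4<\infty$ and $\alpha_n=o_p(1)$. Then $\sqrt n(\hat\lambda_{\alpha_n,k}-\lambda_k)\rightsquigarrow\mathcal N(0,\operatorname{var}\xi_k^2)$ if and only if $\sqrt n\,a_k(\alpha_n)\to0$ in probability.*

For $s=0$, condition (4.6) is strictly weaker than $E\|X\|^4<\infty$. For example, if the scores are independent, it asks for fourth moments of the first $K$ scores only. The next result translates (4.7) into rates.

**Corollary 1.** *Let $\alpha_n\to0$ be deterministic and positive.*

*(a) If $e_1,\dots,e_K\in\mathbb H_{s+p}$ with $0<p<2$, then $\alpha_n=O(n^{-1/p})$ implies (4.7).*

*(b) If $e_1,\dots,e_K\in\mathbb H_{s+2}$ are not all in $\ker R$, then (4.7) holds if and only if $\alpha_n=o(n^{-1/2})$.*

*(c) If $R$ is unbounded, there is a Gaussian $X$, with injective covariance operator and simple eigenvalues, for which $\sqrt n(\hat\lambda_{\alpha_n,1}-\lambda_1)$ is not bounded in probability.*

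**Remark 2.** Part (c) shows that Theorem 1 of [13] does not follow from moment and eigenvalue assumptions alone. Its proof uses Lemma 1 of [13], which asserts that $E\|A_\alpha X\|^2=O(\alpha^2)$. By Fatou's lemma, this bound forces $E\|RX\|^2<\infty$. Part (a), with $s=0$ and $p=1$, shows that the conclusions of [13] are correct when the eigenvectors have finite roughness.

**Example 1.** Let $X$ be Brownian motion in $L^2[0,1]$, and let $R=I+d^4/dx^4$ with periodic boundary conditions. The Fourier coefficients of $e_1(x)=\sqrt2\sin(\pi x/2)$ have modulus of exact order $1/|j|$. Hence $a_1(\alpha)\asymp b_{1,0}(\alpha)^2\asymp\alpha^{1/4}$. For $K=1$ and $s=0$, the joint limit holds exactly when $\alpha_n=o(n^{-4})$. The eigenvalue limit holds exactly when $\alpha_n=o(n^{-2})$.

**Example 2.** Let $\|R^{1/2}f\|^2=\int_0^1(f'')^2$ on the Sobolev space $H^2[0,1]$. Apart from the kernel, the eigenfunctions $\phi_j$ of $R$ are the modes of a free beam, with eigenvalues $\rho_j\asymp j^4$. They are uniformly bounded, are alternately even and odd about $1/2$, and satisfy $|\phi_j'(0)|\asymp j$. If $e_k\in C^4[0,1]$, integration by parts gives

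$$\rho_j\langle e_k,\phi_j\rangle=e_k''(1)\phi_j'(1)-e_k''(0)\phi_j'(0)+O(1).$$

Therefore $b_{k,0}(\alpha)^2\le C\sum_jj^{-6}\min(1,\alpha j^4)^2\asymp\alpha^{5/4}$. If $e_k''$ is nonzero at an endpoint, the modes of one parity give a matching lower bound. This is the boundary effect known for smoothing splines [18]. Thus, if $e_1,\dots,e_K\in C^4[0,1]$ and one of them has nonzero curvature at an endpoint, (4.7) with $s=0$ is equivalent to $\alpha_n=o(n^{-4/5})$.

### *4.3. Asymptotic distributions for rough data*

We now drop Assumption 2. Fix $k$ with $\delta_k>0$, and let $\alpha=\alpha_n\to0$ be deterministic and positive. Write $\hat\gamma=\hat\gamma_{\alpha,k}$, $\gamma=\gamma_{\alpha,k}$ and $\Gamma=T_\alpha Q_{\alpha,k}T_\alpha$.

Let $L=L_n$ be any deterministic bounded linear map from $\mathbb H_2$ into a separable Hilbert space. It may be the inclusion into $\mathbb H_s$ for $s\le2$ or, in Example 2, the evaluation of a derivative of order at most three at a point. Put

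$$v_n=E\|LM_\alpha X\|^2,\qquad Y_i=\langle X_i,\gamma\rangle\,L\Gamma X_i .$$

**Lemma 2.** *Under (2.1), for large $n$ the $Y_i$ are well defined and centered, and*

$$\|L(\hat\gamma-\gamma)\|=O_p\big(\sqrt{v_n/n}\big),\qquad \Big\|L(\hat\gamma-\gamma)-\frac1n\sum_{i=1}^nY_i\Big\|=O_p\big(\sqrt{v_n}/n\big).$$

*The bounds are uniform over any class of laws on which $\kappa$, $\operatorname{tr}\Sigma$ and $1/\delta_k$ are bounded and $\|\Sigma_\alpha-\Sigma\|\to0$ uniformly.*

The second bound is smaller than the first by the factor $n^{-1/2}$, however fast $v_n$ grows. Let $V_n$ be the covariance operator of $Y_1$. Put $\tau_n^2=\operatorname{tr}V_n$, and let $d_n=(\operatorname{tr}V_n)^2/\operatorname{tr}V_n^2$ be its effective dimension.

**Theorem 2.** *In this setting, let Assumption 3 hold and let $\tau_n>0$.*

*(a) We have*

$$\sqrt n\,L(\hat\gamma-\gamma)=n^{-1/2}\sum_{i=1}^nY_i+O_p\{n^{-1/2}(\tau_n+\|L\gamma\|)\}.$$

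*(b) If $L$ is real-valued and $L\gamma=o(\sqrt n\,\tau_n)$, then $\sqrt n\,L(\hat\gamma-\gamma)/\tau_n\rightsquigarrow\mathcal N(0,1)$.*

*(c) Let $y_n$ be deterministic, put $m_n=\sqrt n(L\gamma-y_n)$, and let $G_n\sim\mathcal N(0,V_n)$. If $\|L\gamma\|+\|m_n\|=O(\tau_n)$ and $d_n=o(n)$, then*

$$\sup_{x\in\mathbb R}\big|\Pr(n\|L\hat\gamma-y_n\|^2\le x)-\Pr(\|G_n+m_n\|^2\le x)\big|\to0 .$$

No convergence of $V_n$ is needed, and in (c) the bias may be as large as the stochastic error. The last theorem uses this to reach the optimal level of smoothing.

Suppose that $R$ has an orthonormal basis of eigenvectors $\phi_j$, with eigenvalues satisfying $1+\rho_j\asymp j^q$ for some $q>0$. Fix $k$, $\beta>1$, and $s<t\le2$ with $qs>\beta-1$. Fix also $\delta>0$, $\kappa^4\ge3$, and a sufficiently large $C_0$. Let $\mathcal P$ be the class of laws that satisfy (2.1) and

$$\delta_k\ge\delta,\qquad\|e_k\|_t\le C_0,\qquad\langle\Sigma\phi_j,\phi_j\rangle\le C_0j^{-\beta}\quad(j\ge1).$$

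The operators $\Sigma$ and $R$ need not commute. Put

$$J_n=n^{1/(qt-\beta+1)},\qquad\alpha_n=J_n^{-q},\qquad\epsilon_n=J_n^{-q(t-s)/2}.$$

Then $n\epsilon_n^2=J_n^{qs-\beta+1}\to\infty$, so $\epsilon_n$ is slower than $n^{-1/2}$.

**Theorem 3.** *(a) Uniformly over $\mathcal P$, $\|\hat\gamma_{\alpha_n,k}-e_k\|_s=O_p(\epsilon_n)$.*

*(b) There is $c>0$ such that, with the infimum taken over all estimators $\tilde e$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde e}\ \sup_{\mathcal P}\ \Pr\big(\min_\pm\|\tilde e\pm e_k\|_s\ge c\,\epsilon_n\big)\ge\tfrac12 .$$

*(c) Let $qt>\beta$. Fix a law in $\mathcal P$ that satisfies Assumption 3 and $\Sigma\ge c\sum_jj^{-\beta}\phi_j\otimes\phi_j$ for some $c>0$. Then $E\|X\|_s^2=\infty$, but Theorem 2(c) applies with $L$ the inclusion into $\mathbb H_s$ and $y_n=e_k$. It therefore approximates the distribution of $n\|\hat\gamma_{\alpha_n,k}-e_k\|_s^2$, and $\tau_n^2\asymp n\epsilon_n^2$.*

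For instance, (c) covers Brownian motion with $R=-d^2/dx^2$, boundary conditions $f(0)=f'(1)=0$, and $(q,\beta,s,t)=(2,2,1,2)$. The loss then includes the first derivative, which the sample paths do not possess.

## 5. Proofs

We omit the indices $\alpha$, $k$ and $n$ when they are clear from the context.

**Proof of Lemma 1.** The identity $\lambda Q=I-e\otimes e+\Sigma Q$ and the bound $\|e\|_s\le\|\Sigma\|_{0\to s}/\lambda$ show that $Q$ is bounded on $\mathbb H_s$. Write $u=\theta e+g$ with $g\perp e$. Applying $Q$ to $(\lambda-\Sigma)u=(N-\Sigma)u-(\nu-\lambda)u$ gives

$$g=\theta Qr+Q(N-\Sigma)g-(\nu-\lambda)Qg .$$

Hence $\|g-\theta Qr\|_s\le C\varepsilon\|g\|_s$. Suppose that $C\varepsilon\le1/2$. Then $\theta=0$ would force $u=0$, so $\theta\neq0$. It follows that $h=g/\theta$ satisfies $\|h\|_s\le2\|Qr\|_s$ and $\|h-Qr\|_s\le C\varepsilon\|r\|_s$.

Equation (4.2) is a rearrangement of $N(e+h)=\nu(e+h)$. Its inner product with $e$ gives

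$$\nu-\lambda-\langle r,e\rangle=\langle Nh,e\rangle=\langle(N-\Sigma)h,e\rangle, \tag{5.1}$$

which completes the proof of (4.1). □

**Proof of Proposition 1.** Put $\Lambda=(I+R)^{s/2}$. The operator $\Lambda\Sigma=E(\Lambda X\otimes X)$ is Hilbert–Schmidt, and the law of large numbers gives $\|\Delta\|_{0\to s}\to0$ almost surely. If self-adjoint contractions tend strongly to zero, their products with a compact operator, on either side, tend to zero in norm. Since $T$ commutes with $\Lambda$, we obtain

$$\|F\hat\Sigma F'-\Sigma\|_{0\to s}=o_p(1)\quad\text{for }F,F'\in\{I,T,M\},\qquad\|\hat\Sigma B^{1/2}\|=o_p(1). \tag{5.2}$$

Weyl's inequality gives $\hat\lambda-\lambda=o_p(1)$. Thus Lemma 1 applies, with $\nu=\hat\lambda$ and $\varepsilon=o_p(1)$, in each of the two cases

$$\begin{aligned}N&=T\hat\Sigma T,& u&=\hat e,& r&=T\zeta-(\lambda+T\hat\Sigma)Ae;\\ N&=M\hat\Sigma,& u&=\hat\gamma,& r&=M\zeta-\lambda Be.\end{aligned} \tag{5.3}$$

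We also have

$$\zeta=\frac1n\sum_{i=1}^n(\langle X_i,e\rangle X_i-\lambda e)+O_p(n^{-1})\quad\text{in }\mathbb H_s. \tag{5.4}$$

(a) By Hölder's inequality,

$$E\|\xi X\|^{4/3}\le(E\xi^4)^{1/3}(E\|X\|^2)^{2/3}<\infty .$$

The Marcinkiewicz–Zygmund law in Hilbert space [4] states that sums of $n$ centered independent copies of an element with a moment of order $p\in(1,2)$ are almost surely $o(n^{1/p})$. Hence $\|\zeta\|=o_p(n^{-1/4})$.

Use the second case of (5.3) with $s=0$. Since $h\perp e$ and $\hat\Sigma Me=\lambda e+\zeta-\hat\Sigma Be$, equation (5.1) becomes

$$\hat\lambda-\lambda-\langle\zeta,e\rangle+\lambda a=-\langle\zeta,Be\rangle+\langle h,\zeta-\hat\Sigma Be\rangle .$$

Here $\|Be\|\le\sqrt a$ and $\|h\|\le C(\|\zeta\|+\sqrt a)$. Moreover, $\|\hat\Sigma Be\|\le\|\hat\Sigma B^{1/2}\|\sqrt a=o_p(1)\sqrt a$. The right side is therefore $o_p(1)(n^{-1/4}+\sqrt a)^2$, which proves (4.3).

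(b) By (5.4) and the central limit theorem in $\mathbb H_s$, the sequence $\sqrt n\zeta$ is tight. Strong convergence of contractions is uniform on compact sets, so $\|A\zeta\|_s+\|B\zeta\|_s=o_p(n^{-1/2})$. Write $b=b_{k,s}(\alpha)$, which is $o_p(1)$ because $e\in\mathbb H_s$. By (5.2) and (5.3),

$$r=\zeta-w+o_p(n^{-1/2}+b)\quad\text{in }\mathbb H_s, \tag{5.5}$$

where $w=(\lambda+\Sigma)Ae$ in the first case and $w=\lambda Be$ in the second. Now (4.1) gives $h=Q\zeta-Qw+o_p(n^{-1/2}+b)$.

In the first case, $\hat e=(e+h)/(1+\|h\|^2)^{1/2}$, and (4.4) follows. In the second case, $\hat\gamma=\langle\hat\gamma,e\rangle(e+h)$. Using the first case and the identity $2\langle Ae,e\rangle=a+\|Ae\|^2$, we find

$$\langle\hat\gamma,e\rangle=\langle\hat e,e\rangle-\langle e,Ae\rangle-\langle\hat e-e,Ae\rangle=1-a/2+o_p(n^{-1/2}+b).$$

This proves (4.5). □

**Proof of Theorem 1.** *Step 1: sufficiency in (a) and (b).* Condition (4.6) implies $E\xi_k^4<\infty$. By (5.4), it also implies $\sqrt n(\zeta_1,\dots,\zeta_K)\rightsquigarrow(Z_1,\dots,Z_K)$ in $\mathbb H_s^K$. Under (4.7), the bound (3.2) shows that all bias and remainder terms in Proposition 1 are $o_p(n^{-1/2})$. The continuous mapping theorem gives the stated limit.

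*Step 2: part (c).* Sufficiency follows from (4.3). Conversely, suppose that $\sqrt n(\hat\lambda-\lambda)$ has any limit with mean zero. By (4.3),

$$\lambda\sqrt n\,a\,\{1+o_p(1)\}=\sqrt n\langle\zeta,e\rangle-\sqrt n(\hat\lambda-\lambda)+o_p(1).$$

Every subsequence has a further subsequence along which the first two terms on the right converge jointly, to $(U,U')$ say. Both limits have mean zero, and $U-U'\ge0$ because $a\ge0$. Thus $U=U'$ almost surely, and $\sqrt n\,a=o_p(1)$.

*Step 3: necessity of (4.7), given (4.6).* Suppose that $W_n$ has a limit with mean zero, and fix $k\le K$. If $e\in\ker R$, then $b=0$. Otherwise, Step 2 and (3.2) give $\sqrt n\,\alpha_n=o_p(1)$. Let $\Pi_\rho$ be the spectral projection of $R$ for $(\rho,\infty)$. For each fixed $\rho$,

$$\sqrt n\,\|(I-\Pi_\rho)Be\|_s\le\sqrt n\,\alpha_n\rho\,\|e\|_s=o_p(1). \tag{5.6}$$

We control the remaining part by tightness. Since $h=(I-e\otimes e)(\hat u-e)/\langle\hat u,e\rangle$, the sequence $\sqrt n\,h$ is tight in $\mathbb H_s$. By (4.2) and (5.2),

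$$\sqrt n\,r=\sqrt n(\hat\lambda-\lambda)e+(\lambda-\Sigma)\sqrt n\,h+o_p(1), \tag{5.7}$$

so $\sqrt n\,r$ is tight as well. Note that (5.7) does not use (4.6).

The operator $(\lambda+\Sigma)^{-1}=\lambda^{-1}\{I-\Sigma(\lambda+\Sigma)^{-1}\}$ is bounded on $\mathbb H_s$. Hence $\|w\|_s\ge cb$ in both cases of (5.5). That equation now shows first that $b=O_p(n^{-1/2})$, and then that $\sqrt n\,w$ is tight. Consequently $\sqrt nAe$ is tight in the first case, and $\sqrt nBe$ is tight in the second.

As $\rho\to\infty$, $\Pi_\rho\to0$ uniformly on compact subsets of $\mathbb H_s$. Also, $\|\Pi_\rho Be\|_s\le2\|\Pi_\rho Ae\|_s$. In both cases it follows that, for every $x>0$,

$$\lim_{\rho\to\infty}\limsup_{n\to\infty}\Pr(\sqrt n\,\|\Pi_\rho Be\|_s>x)=0 .$$

Together with (5.6), this proves (4.7).

*Step 4: necessity of (4.6) for deterministic $\alpha_n$.* We adapt the classical symmetrization argument for the converse of the central limit theorem; see [14, Chapter 10]. Write $N=F\hat\Sigma F'$ as in (5.3), and put $\psi_n(x)=\langle x,F'e\rangle Fx$. Then

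$$r=\frac1n\sum_{i=1}^n\psi_n(X_i)-\lambda e+O_p(n^{-1}).$$

Let $(X_i')$ be an independent copy of the sample, and put $D_i=\psi_n(X_i)-\psi_n(X_i')$. By (5.7), there is $x>0$ such that $\Pr(\|n^{-1/2}\sum_iD_i\|_s>x)\le1/50$ for all large $n$.

Fix $\ell>0$. Let $I_i$ be the indicator of $\{\max(\|X_i\|_s,\|X_i'\|_s)\le\ell\}$, and put $S_n=n^{-1/2}\sum_iD_iI_i$. Exchanging $X_i$ and $X_i'$ whenever $I_i=0$ shows that $\sum_iD_i(2I_i-1)$ has the same law as $\sum_iD_i$. The average of these two sums is $\sqrt nS_n$, so

$$\Pr(\|S_n\|_s>x)\le1/25\quad\text{for large }n. \tag{5.8}$$

The summands $D_iI_i$ are centered and have norm at most $2\ell^2$. Put $\sigma_{n,\ell}^2=E\|S_n\|_s^2$. Expanding the fourth power gives $E\|S_n\|_s^4\le3\sigma_{n,\ell}^4+16\ell^8/n$. By dominated convergence,

$$\sigma_{n,\ell}^2\to\sigma_\ell^2=E\big\{\|\langle X_1,e\rangle X_1-\langle X_1',e\rangle X_1'\|_s^2\,I_1\big\}.$$

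If $\sigma_\ell^2>2x^2$, the Paley–Zygmund inequality gives $\liminf_n\Pr(\|S_n\|_s>x)\ge1/12$, which contradicts (5.8). Hence $\sigma_\ell^2\le2x^2$ for every $\ell$. By monotone convergence and Fubini's theorem, $E\|\xi X-y\|_s^2<\infty$ for some $y\in\mathbb H_s$. This proves (4.6), and Step 3 then gives (4.7). □

**Proof of Corollary 1.** For $x\ge0$ and $0<p\le2$,

$$\alpha^{-p/2}\frac{\alpha x}{1+\alpha x}\le x^{p/2}. \tag{5.9}$$

As $\alpha\to0$, the left side tends to $0$ if $p<2$, and to $x$ if $p=2$. Dominated convergence in the spectral representation of $R$ gives $b_{k,s}(\alpha)=o(\alpha^{p/2})$ in (a), and $b_{k,s}(\alpha)/\alpha\to\|Re_k\|_s$ in (b). This proves both parts.

If $R$ is unbounded, then $\|n^{1/4}B_{\alpha_n}^{1/2}\|=n^{1/4}$. By the uniform boundedness principle, there is a unit vector $e_1$ with $\sup_n\sqrt n\langle B_{\alpha_n}e_1,e_1\rangle=\infty$. Complete it to an orthonormal basis $(e_j)$, and let $X$ be Gaussian with covariance $\sum_j2^{-j}e_j\otimes e_j$. Then (c) follows from (4.3). □

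**Proof of Lemma 2.** Write $\mu=\lambda_{\alpha,k}$, $\hat\mu=\hat\lambda_{\alpha,k}$ and $v=v_n=\|LM\Sigma^{1/2}\|_{HS}^2$. Since $\|\Sigma_\alpha-\Sigma\|\to0$, for large $n$ we have $\mu\ge\delta_k/2$ and $\|\Gamma\|\le\|Q_{\alpha,k}\|\le2/\delta_k$. Multiplying the defining identities of $Q_{\alpha,k}$ by $T$ on both sides gives

$$(\mu-M\Sigma)\Gamma=M-\gamma\otimes\gamma=\Gamma(\mu-\Sigma M). \tag{5.10}$$

The first equality shows that $\Gamma$ maps $\mathbb H$ boundedly into $\mathbb H_2$, so $Y_i$ is well defined. It is centered because $\Gamma\Sigma\gamma=\mu TQ_{\alpha,k}e_{\alpha,k}=0$. From $\mu\gamma=M\Sigma\gamma$ and the first equality in (5.10), we get

$$\|LM\Sigma\|_{HS}+\|L\gamma\|+\|L\Gamma\Sigma^{1/2}\|_{HS}\le C\sqrt v. \tag{5.11}$$

For any bounded operator $H$ from $\mathbb H$ into a separable Hilbert space, (2.1) and Minkowski's inequality give $E\|HX\|^4\le\kappa^4(E\|HX\|^2)^2$. Therefore

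$$E\|H\Delta\|_{HS}\le n^{-1/2}\{E(\|HX\|^2\|X\|^2)\}^{1/2}+E(\|H\bar X\|\|\bar X\|)\le Cn^{-1/2}\|H\Sigma^{1/2}\|_{HS}.$$

In particular,

$$\|\Delta\|=O_p(n^{-1/2}),\qquad\|LM\Delta\|=O_p\big(\sqrt{v/n}\big). \tag{5.12}$$

Apply Lemma 1 with $s=0$, with $\Sigma_\alpha$ in place of $\Sigma$, and with $N=\hat\Sigma_\alpha$. Then $r=T\Delta\gamma$ and $\varepsilon\le2\|\Delta\|$. The signs of $\hat e_{\alpha,k}$ and $e_{\alpha,k}$ agree with probability tending to one, since both vectors tend to $e_k$ by the same lemma. Put $D=\hat\gamma-\gamma$, $D_1=\Gamma\Delta\gamma$ and $\mu_1=\langle\Delta\gamma,\gamma\rangle$. We obtain

$$\|D\|+|\hat\mu-\mu|=O_p(n^{-1/2}),\qquad\|D-D_1\|+|\hat\mu-\mu-\mu_1|=O_p(n^{-1}). \tag{5.13}$$

To pass from $\mathbb H$ to the image of $L$, we substitute this expansion into the eigenvalue equation. This device is used for the supremum norm in [6, 15]. By (3.1) and (5.10),

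$$\hat\mu D=M\Delta\hat\gamma+M\Sigma D-(\hat\mu-\mu)\gamma,\qquad\mu D_1=M\Delta\gamma+M\Sigma D_1-\mu_1\gamma .$$

Since $\|\hat\gamma\|\le1$, the first equation and (5.11)–(5.13) give $\|LD\|=O_p(\sqrt{v/n})$. Subtracting the two equations yields

$$\mu(D-D_1)=M\Delta D+M\Sigma(D-D_1)-(\hat\mu-\mu-\mu_1)\gamma-(\hat\mu-\mu)D .$$

After applying $L$, each term on the right is $O_p(\sqrt v/n)$. Finally,

$$LD_1=\frac1n\sum_{i=1}^nY_i-\langle\bar X,\gamma\rangle L\Gamma\bar X,$$

and the last term is $O_p(\sqrt v/n)$ by (5.11). All constants depend only on $\kappa$, $\operatorname{tr}\Sigma$ and $\delta_k$, which gives the uniformity. □

**Proof of Theorem 2.** We first compare $V=V_n$ with $HH^*$, where $H=L\Gamma\Sigma^{1/2}$. For $g=(L\Gamma)^*f$ we have

$$\langle Vf,f\rangle=E(\langle X,\gamma\rangle^2\langle X,g\rangle^2),\qquad\langle HH^*f,f\rangle=\langle\Sigma g,g\rangle .$$

By (2.1) and the Paley–Zygmund inequality, $\langle X,g\rangle^2\ge\langle\Sigma g,g\rangle/2$ with probability at least $1/(4\kappa^4)$. Since $\gamma\to e_k$ and $\Pr(\xi_k=0)=0$, there is $\theta>0$ such that $\Pr(|\langle X,\gamma\rangle|<\theta)\le1/(8\kappa^4)$ for large $n$. Hence $\langle Vf,f\rangle\ge\theta^2\langle\Sigma g,g\rangle/(16\kappa^4)$. Combining this with the Cauchy–Schwarz inequality and Assumption 3 gives

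$$cHH^*\le V\le CHH^*,\qquad E\langle Y_1,f\rangle^4\le C\langle Vf,f\rangle^2. \tag{5.14}$$

(a) The second equality in (5.10) gives

$$LM\Sigma^{1/2}=H(\mu-\Sigma^{1/2}M\Sigma^{1/2})+L\gamma\otimes\Sigma^{1/2}\gamma. \tag{5.15}$$

With (5.11) and (5.14), this shows that

$$c\,\tau^2\le v\le C(\tau^2+\|L\gamma\|^2). \tag{5.16}$$

Now (a) follows from Lemma 2.

(b) By (5.14), $EY_1^4\le C\tau^4$, so Lyapunov's theorem applies to $n^{-1/2}\sum_iY_i/\tau$. The remainder in (a) is $o_p(\tau)$.

(c) We use Lindeberg's replacement method; see [22] for an invariance principle of this kind for squared norms of sample means. Put $\sigma^2=\operatorname{tr}V^2+\langle Vm,m\rangle$. The condition $d_n=o(n)$ gives $\tau^2/\sqrt n=o(\sigma)$. Define

$$U(z_1,\dots,z_n)=\frac2{\sqrt n}\sum_i\langle z_i,m\rangle+\frac1n\sum_{i\ne j}\langle z_i,z_j\rangle .$$

By (5.14) and Minkowski's inequality,

$$E\|Y_1\|^4\le C\tau^4,\qquad E\|V^{1/2}Y_1\|^4\le C(\operatorname{tr}V^2)^2. \tag{5.17}$$

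In particular, $n^{-1}\sum_i\|Y_i\|^2=\tau^2+O_p(\tau^2/\sqrt n)$. Part (a) and the assumption $\|L\gamma\|+\|m\|=O(\tau)$ give

$$\begin{aligned}n\|L\hat\gamma-y\|^2&=\Big\|n^{-1/2}\sum_iY_i+m\Big\|^2+O_p(\tau^2/\sqrt n)\\&=\|m\|^2+\tau^2+U(Y_1,\dots,Y_n)+o_p(\sigma).\end{aligned} \tag{5.18}$$

Let $Y_1',\dots,Y_n'$ be independent $\mathcal N(0,V)$ elements, independent of the sample, and take $G=n^{-1/2}\sum_iY_i'$. They satisfy the same moment bounds, so

$$\|G+m\|^2=\|m\|^2+\tau^2+U(Y_1',\dots,Y_n')+o_p(\sigma). \tag{5.19}$$

Replace the $Y_i$ by the $Y_i'$ one at a time. At step $i$,

$$U=U_i+2n^{-1/2}\langle z_i,m+S_i\rangle,\qquad S_i=n^{-1/2}\sum_{j\ne i}z_j,$$

where $U_i$ and $S_i$ do not involve $z_i$. Given the other variables, the inner product has the same mean and variance for $z_i=Y_i$ and for $z_i=Y_i'$. By (5.17), $E\|V^{1/2}(m+S_i)\|^4\le C\sigma^4$. Hence (5.14) gives $E|\langle z_i,m+S_i\rangle|^3\le C\sigma^3$ for both choices. Taylor's formula, summed over $i$, yields

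$$\big|E\varphi\{U(Y_1,\dots,Y_n)/\sigma\}-E\varphi\{U(Y_1',\dots,Y_n')/\sigma\}\big|\le C\|\varphi'''\|_\infty\,n^{-1/2} \tag{5.20}$$

for every bounded $\varphi$ with three bounded derivatives.

The Carbery–Wright inequality [2] states that a polynomial $P$ of degree at most two in independent Gaussian variables, with $EP^2>0$, satisfies $\Pr\{|P|\le\eta(EP^2)^{1/2}\}\le C\sqrt\eta$. The constant is absolute, so the inequality passes to $L^2$ limits. Since

$$\operatorname{var}\|G+m\|^2=2\operatorname{tr}V^2+4\langle Vm,m\rangle\ge\sigma^2,$$

the variable $\|G+m\|^2$ lies in any given interval of length $\eta\sigma$ with probability at most $C\sqrt\eta$.

Apply (5.18)–(5.20) to the translates of a smooth function lying between the indicators of $(-\infty,0]$ and $(-\infty,\eta]$. The upper limit of the supremum in (c) is then at most $C\sqrt\eta$. Let $\eta\to0$. □

**Proof of Theorem 3.** (a) Uniformly over $\mathcal P$, the trace of $\Sigma$ is bounded and

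$$\|\Sigma_\alpha-\Sigma\|^2\le4\|A\Sigma\|^2\le C\sum_j\min(1,\alpha\rho_j)^2j^{-\beta}\to0 .$$

Let $L$ be the inclusion into $\mathbb H_s$. Since $qs-\beta>-1$ and $qs-\beta-2q<-1$,

$$v=\sum_j\frac{(1+\rho_j)^s}{(1+\alpha\rho_j)^2}\langle\Sigma\phi_j,\phi_j\rangle\le C\sum_jj^{qs-\beta}\min\{1,(J/j)^{2q}\}\le CJ^{qs-\beta+1}=Cn\epsilon_n^2 .$$

Lemma 2 gives $\|\hat\gamma-\gamma\|_s=O_p(\epsilon_n)$ uniformly.

For the bias, (5.9) gives $\|Be\|\le C_0\alpha^{t/2}$ and $\|Be\|_s\le C_0\alpha^{(t-s)/2}$. Apply Lemma 1 in $\mathbb H$ with $N=\Sigma_\alpha$, so that $r=-(\lambda+T\Sigma)Ae$. Since $\gamma-e=T(e_{\alpha,k}-e)-Ae$, we get

$$|\mu-\lambda|+\|\gamma-e\|\le C\alpha^{t/2}.$$

The eigenvalue equation gives

$$\mu(\gamma-e)=M\Sigma(\gamma-e)-\lambda Be+(\lambda-\mu)e .$$

For $\alpha\le1$ and $s\le2$ we have $\|M\|_{0\to s}\le\alpha^{-s/2}$. Therefore

$$\|\gamma-e\|_s\le C\alpha^{(t-s)/2}=C\epsilon_n, \tag{5.21}$$

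which proves (a).

(b) In this part let $J=\lceil J_n\rceil$, and take $n$ large. Put $\sigma=J^{-\beta}$ and $\theta^2=c_0\sigma/n$, where $c_0\in(0,1]$ is chosen below. Let $\Pi$ be the projection onto the span of $\phi_k,\phi_{J+1},\dots,\phi_{2J}$. For $\omega\in\{-1,1\}^J$, define

$$u_\omega=(1-J\theta^2)^{1/2}\phi_k+\theta\sum_{j=1}^J\omega_j\phi_{J+j},$$

$$\Sigma_\omega=\sum_{j<k}2\delta(k-j+1)\,\phi_j\otimes\phi_j+\sigma\Pi+(2\delta-\sigma)\,u_\omega\otimes u_\omega .$$

The $k$th eigenvector of $\Sigma_\omega$ is $u_\omega$, and its gap is at least $\delta$. The diagonal entries with $J<j\le2J$ are at most $2\sigma$. Moreover, $\|u_\omega\|_t^2\le C+CJ^{qt-\beta+1}/n\le C$. Thus $\mathcal N(0,\Sigma_\omega)\in\mathcal P$ when $C_0$ is large enough.

The Kullback–Leibler divergence between two of the resulting samples is

$$\frac{n(2\delta-\sigma)^2}{4\delta\sigma}\big(1-\langle u_\omega,u_{\omega'}\rangle^2\big)\le\frac{n\delta}{\sigma}\|u_\omega-u_{\omega'}\|^2\le4\delta c_0J .$$

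By the Varshamov–Gilbert lemma [21, Lemma 2.9], there are at least $2^{J/8}$ sign vectors with pairwise Hamming distance at least $J/8$. For any two of them, $\|u_\omega+u_{\omega'}\|_s\ge1$ and

$$\|u_\omega-u_{\omega'}\|_s^2\ge c\,\theta^2J^{qs+1}\ge c\,c_0\,\epsilon_n^2 .$$

By Fano's inequality, every test among these hypotheses has maximal error probability at least

$$1-\frac{4\delta c_0J+\log2}{(J/8)\log2}.$$

This exceeds $1/2$ when $c_0$ is small and $n$ is large. Since $\min_\pm\|f\pm g\|_s$ is a pseudometric, the minimum distance test gives (b).

(c) We have $E\|X\|_s^2\ge c\sum_jj^{qs-\beta}=\infty$. The lower bound on $\Sigma$ and the computation in (a) give $v\asymp n\epsilon_n^2\to\infty$. By (5.21), $\|\gamma\|_s=O(1)$ and $\|m_n\|_s^2=O(n\epsilon_n^2)$. Hence (5.16) gives $\tau^2\asymp n\epsilon_n^2$, and the first condition of Theorem 2(c) holds.

It remains to bound $d_n$. Apply the min–max principle on the span of the $\phi_j$ with $J<j\le2J$. It shows that $LM\Sigma^{1/2}$ has at least $\lfloor J\rfloor$ squared singular values exceeding $cJ^{qs-\beta}$. In (5.15), the factor multiplying $H$ is bounded and the last term has rank at most one. By (5.14), $V$ therefore has at least $\lfloor J\rfloor-1$ eigenvalues exceeding $cJ^{qs-\beta}$. Thus $\operatorname{tr}V^2\ge cJ^{2(qs-\beta)+1}$ and $d_n\le CJ$. Since $qt>\beta$, we have $J=o(n)$. □
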